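# Submodularity of Non-Progressive Influence Propagation by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs of submodularity for influence propagation usually begin by describing the active set, either as a set of reachable nodes or as a union of the sets activated by individual seeds. For the continuous-time non-progressive model of Lou, Bhagat, Lakshmanan and Vaswani, we show that this stage can be dropped. Every event replaces the state of one node by zero or by a sum of two states truncated at one, and both operations preserve monotone submodularity. This proves their theorem for every possible world and every time. The argument also applies to models with fractional states, where no description by reachability or unions exists.

## 1 Introduction

Choosing a few users from whom a product or a habit will spread widely is a basic problem in the study of social networks. Since the work of Kempe et al. [6], the standard approach has been to show that the spread is monotone and submodular in the seed set, and then to pick seeds greedily.

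In many applications adoption is temporary: a user abandons a service and later returns at a friend's urging. Lou et al. [8] model this with their *continuous-time non-progressive* (CNP) model. Their main theorem says that, in each possible world and at each time, the number of active nodes is a monotone submodular function of the seed set. The expected total active time inherits both properties.

Their proof has two stages. A ten-case induction establishes *additivity*: the set activated by $A\cup B$ is the union of the sets activated by $A$ and by $B$. A computation with sets then turns additivity into submodularity. The theory of the contact process [5, 13] gives much shorter ways through the first stage, but the second stage remains. Can a single induction, whose hypothesis is just the desired property, replace both?

It can, if the hypothesis is imposed on each node separately. Our contributions are as follows.

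- We prove the theorem of [8] from one elementary fact about truncation, without additivity, paths or a dual process (Section 4).
- We compare the argument with the earlier ones. Additivity comes out as a corollary, and an example shows that the proof does not rely on it implicitly (Section 5).

Section 2 reviews earlier work, Section 3 recalls the model, and Section 6 concludes.

## 2 Related Work

The CNP model is a contact process with rates that depend on the edge and the node. Harris [4] proved monotonicity and submodularity of the survival probability for a class of such processes on lattices. In [5] he developed additive processes and their representation by paths in a random space-time graph. The possible worlds and the additivity lemma of [8] are instances of that theory, and the live-edge argument of Kempe et al. [6] is its analogue for progressive models. Swart [13] and Sturm and Swart [12] present the theory through union-preserving maps and their duals. This yields the shortest earlier proof that we know, and we take it as our benchmark.

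Mossel and Roch [9] prove submodularity for general progressive threshold models by coupling four runs. Their conclusion concerns expectations, whereas ours holds in each world. Chan and Ning [2] treat a non-progressive threshold model on acyclic graphs. Like us, they work with the indicator of a single node, but they analyze it through a random walk.

The ingredients of our proof are known. That truncation preserves monotone submodularity is standard [7], and we include its proof. Nesting sums and concave functions is the idea behind the deep submodular functions of Bilmes and Bai [1]. In their language, a possible world computes such a function. Adding the state of one node to that of another is the rule of Griffeath's binary contact path process [3], which projects onto the contact process. Tian and Lambiotte [11] study deterministic linear propagation with saturation, and prove concavity in the initial state when lower thresholds play no role. Our contribution is only the observation that the closure properties by themselves prove the theorem of [8].

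## 3 Continuous-time NP Model

### 3.1 Model description

Let $G=(V,E)$ be a finite directed graph and $T>0$ a finite time horizon. Each edge $(u,v)$ has a rate $\gamma_{+,u,v}\ge 0$, and each node $v$ has a rate $\gamma_{-,v}\ge 0$. At time $0$ the active nodes are those of a seed set $A\subseteq V$. While $u$ is active and $v$ is not, the edge $(u,v)$ activates $v$ at rate $\gamma_{+,u,v}$. While $v$ is active, it deactivates at rate $\gamma_{-,v}$.

### 3.2 Semantics of the propagation

As in [8], all random choices are made in advance. Each edge and each node receives a schedule of timestamps in $(0,T]$, drawn from an independent Poisson process with its rate. Merging the schedules gives a finite list of events in time order, called a *possible world* $x$. Its distribution does not depend on $A$. Ties have probability zero, and may be listed in any order that does not depend on $A$.

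An *activation event* on $(u,v)$ makes $v$ active if $u$ is active, and otherwise does nothing. A *deactivation event* at $v$ leaves $v$ inactive.

Fix $x$. At any point of the list, let $z_v(A)$ be $1$ if $v$ is active when the seed set is $A$, and $0$ otherwise. In this notation the rules read

$$
\begin{aligned}
\text{start:}\quad & z_v(A)=\mathbf 1[v\in A],\\
\text{activation on }(u,v):\quad & z_v\leftarrow\min(1,\;z_u+z_v),\\
\text{deactivation at }v:\quad & z_v\leftarrow 0.
\end{aligned}
\tag{1}
$$

We write $S_x(A,t)$ for the active set after all events with timestamp at most $t$. Its size is $\sigma_x(A,t)=\sum_{v}z_v(A)$, with the $z_v$ taken at that point.

## 4 Influence Maximization

### 4.1 Objective Function

The objective in [8] is the expected total active time,

$$
\operatorname{E}[spread_A]=\operatorname{E}_x\int_0^T\sigma_x(A,t)\,dt. \tag{2}
$$

It is to be maximized over seed sets of size at most $k$.

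### 4.2 Monotonicity and Submodularity

For $f:2^V\to\mathbb R$ and $w\in V$, the *gain* of $w$ is the function

$$
\Delta_w f(A)=f(A\cup\{w\})-f(A),\qquad A\subseteq V\setminus\{w\}.
$$

The function $f$ is *monotone* if all its gains are nonnegative, and *submodular* if all its gains are nonincreasing in $A$. These conditions are linear inequalities in $f$, so they pass to sums, integrals and expectations. They also survive truncation, as a three-line computation in the appendix shows.

**Lemma 1.** *If $h$ is monotone and submodular, then so is $\min(1,h)$.*

**Theorem 1** (Lou et al. [8]). *For every possible world $x$ and every $t\in[0,T]$, the function $A\mapsto\sigma_x(A,t)$ is monotone and submodular. So is $A\mapsto\operatorname{E}[spread_A]$.*

*Proof.* We show by induction along the list of events that every $z_v$ is monotone and submodular. At the start, each gain of $z_v$ is the constant $0$ or the constant $1$. By (1), an event replaces one function $z_v$ by $0$ or by $\min(1,z_u+z_v)$, and the latter is monotone and submodular by the hypothesis and Lemma 1. Summing over $v$ gives the first claim, and (2) gives the second. ∎

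**Seed selection.** Nemhauser et al. [10] proved the following. If $f$ is nonnegative, monotone and submodular, and $1\le k\le|V|$, then starting from $\emptyset$ and adding an element of largest gain $k$ times yields a set of value at least $(1-1/e)\max_{|A|\le k}f(A)$. Together with Theorem 1, this gives the approximation guarantee of [8] for greedy selection with exact values of (2).

**Global influence.** The experiments in [8] add a node that is always active. Its state is the constant function $1$, which is monotone and submodular, so the proof covers this case too.

## 5 Comparison Across Proofs

Nothing in this section is needed for Theorem 1.

**Steps required.** The table lists what each route must establish in a fixed world. All of them finish by averaging, as in (2).

| Route | Auxiliary notion | One event | All events | Conversion to submodularity |
|---|---|---|---|---|
| Lou et al. [8] | additivity | ten cases | induction | set computation |
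| Graphical [5] | space-time paths | paths follow the update rule | active if and only if reachable | coverage functions are submodular |
| Additive maps [5, 13] | union-preserving maps | both event maps preserve unions | composition | the size of a union is submodular |
| Duality [12, 13] | backward process | duality identity | backward composition | hitting indicators are submodular |
| Section 4 | none | Lemma 1 | induction | none |

Each earlier route proves a structural statement about active sets and then converts it into an inequality. Our induction carries the inequality itself. The proof by additive maps is already short, so the saving over it is one notion and one stage rather than many lines.

**Additivity as a consequence.** The lemma on which [8] rests now follows from the proof of the theorem.

**Corollary 1.** *For all $A,B\subseteq V$, we have $S_x(A\cup B,t)=S_x(A,t)\cup S_x(B,t)$.*

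*Proof.* Let $z=z_v$ at time $t$. Add the elements of $B\setminus A$ one at a time, both to $A$ and to $A\cap B$. Comparing gains gives $z(A\cup B)-z(A)\le z(B)-z(A\cap B)\le z(B)$. With monotonicity,

$$
\max\bigl(z(A),z(B)\bigr)\le z(A\cup B)\le z(A)+z(B).
$$

Since $z$ takes only the values $0$ and $1$, we have $z(A\cup B)=1$ exactly when $z(A)=1$ or $z(B)=1$. ∎

**Fractional states.** Allow states in $[0,1]$, and replace the two updates in (1) by

$$
z_v\leftarrow\min(1,\;z_v+\alpha z_u)\qquad\text{and}\qquad z_v\leftarrow\theta z_v .
$$

Here $\alpha\ge0$ and $\theta\in[0,1]$ may depend on the event but not on the seed set. Nonnegative scaling preserves monotonicity and submodularity, so the same induction shows that $\sum_v z_v$ has both properties. The earlier routes all express the spread as the size of a union of sets, one for each seed. In this model such an expression need not exist.

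**Example 1.** Take nodes $a,b,c,v$, and a world with one activation event on each of $(a,v)$, $(b,v)$ and $(c,v)$, all with $\alpha=1/2$. For $A\subseteq\{a,b,c\}$, the final sum of states is

$$
F(A)=|A|+\min(1,|A|/2).
$$

Its values on sets of size $1,2,3$ are $3/2,\,3,\,4$. Suppose that $F(A)=\mu\bigl(\bigcup_{i\in A}C_i\bigr)$ for some measure $\mu$ and sets $C_a,C_b,C_c$. Inclusion-exclusion would give

$$
\mu(C_a\cap C_b\cap C_c)=3\cdot\tfrac32-3\cdot3+4=-\tfrac12,
$$

which is impossible. Thus the proof in Section 4 is not a reachability argument in different notation.

## 6 Conclusions

In the CNP model, the state of each node is built from the seed indicators and the constant zero by sums and truncations. This alone makes the spread monotone and submodular in every possible world, and additivity follows afterwards. The same reasoning covers partial activation and gradual loss of interest. Whether such fractional models describe usage data better than the two-state model is a natural empirical question.

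## Appendix

**Proof of Lemma 1.** Put $g=\min(1,h)$. For $w\notin A$,

$$
\Delta_w g(A)=\min\bigl(1-g(A),\;\Delta_w h(A)\bigr).
$$

Indeed, if $h(A)\ge1$, both sides are $0$ because $h$ is monotone. Otherwise, subtract $g(A)=h(A)$ from $\min\bigl(1,h(A\cup\{w\})\bigr)$. Both $1-g$ and $\Delta_w h$ are nonnegative and nonincreasing in $A$, and hence so is their minimum. ∎
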